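\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Cost}{\mathrm{Cost}}
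\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{Linear Contextual Bandits with Unknown Corruption:\\ Nearly Optimal Trade-offs on Every Sequence of Decision Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $K$ rounds of a $d$-dimensional linear contextual bandit in which an adversary sees each action and then corrupts its reward, spending a total amount $C$ that the agent does not know. In the worst case over decision sets, an algorithm with uncorrupted regret $R$ can tolerate $C\approx R/d$ and no more. Particular sequences of decision sets can allow much more. We show that one online algorithm nearly achieves whatever is achievable on each individual sequence. Given a target curve $\Phi$, its regret is at most $5\Phi(\kappa C)+\tilde O(d\sqrt K+dC)$, with $\kappa=O(d\log^2K)$, whenever some algorithm that knows the realized sequence in advance and sees noiseless rewards has regret at most $\Phi(c)$ at every budget $c$. The decision sets may be chosen adaptively. We prove that $\kappa$ is optimal up to logarithmic factors. For convex parameter sets and $d=K^{o(1)}$, we also give an explicit condition on the sequence that is necessary and sufficient for regret $K^{o(1)}(\sqrt K+C)$ at all $C$ simultaneously. The main theorem extends to finite model classes with general observations, including episodic reinforcement learning.
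\end{abstract}

\section{Introduction}

In a linear contextual bandit, an agent repeatedly picks a vector from a decision set $\cD_k\subseteq\RR^d$ and receives a noisy linear reward. We consider the version in which an adversary may alter each reward after seeing the action. Fraudulent clicks and fake ratings are typical examples. The total size of the alterations over $K$ rounds is the \emph{corruption level} $C$, and an attacker has no reason to announce it.

Corrupted bandits were introduced by \citet{lykouris2018} for an adversary that moves before the action is drawn. Against that adversary, an unknown $C$ costs only an additive term \citep{gupta2019,wei2022}. For the stronger adversary, \citet{he2022} gave the algorithm CW-OFUL. With a guess $\bar C\ge C$, it has regret $\tilde O(d\sqrt K+d\bar C)$. For $C>\bar C$ their bound is the trivial $O(K)$. Extending a lower bound of \citet{bogunovic2021}, they showed that this is unavoidable in the worst case: on $d$ orthogonal arms, any algorithm with uncorrupted regret $R$ suffers linear regret at a corruption level of order $R/d$.

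That lower bound concerns one decision set. If the contexts are random and sufficiently diverse, a greedy algorithm has regret $\tilde O(\sqrt K+C)$ for every $C$, ignoring problem-dependent factors \citep{bogunovic2021}. So the trade-off between regret and corruption depends heavily on the decision sets, which the agent sees only one at a time. This leads to the following question.
\begin{center}
\emph{Can an online algorithm that does not know $C$ be as robust as\\ the decision sets it actually meets allow?}
\end{center}
There are two obstacles. First, the interesting regime is the one in which the algorithm's confidence sets are wrong, so the usual analysis of optimism is unavailable. Second, robustness can be cheap to acquire in some rounds and needed only in later ones. An adversary can then present different false parameters at different times, to keep the agent from exploring while it is cheap.

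We answer the question positively, up to a factor $\tilde\Theta(d)$ in the corruption level. Call a curve $\Phi$ \emph{attainable} on a sequence of decision sets if some algorithm, designed for that sequence, has regret at most $\Phi(c)$ at every budget $c$. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We give a deterministic online algorithm, Profile-CW-OFUL (PCW-OFUL), that takes $\Phi$ as input. If $\Phi$ is attainable on the realized sequence, its regret is at most $5\Phi(\kappa C)+\tilde O(d\sqrt K+dC)$ with $\kappa=O(d\log^2K)$ (Theorem~\ref{thm:main}). The additive term is the minimax regret for \emph{known} $C$. On every sequence, the algorithm also keeps the worst-case guarantee of CW-OFUL.
\item We prove that any online algorithm with such a guarantee needs $\kappa=\tilde\Omega(d)$ (Theorem~\ref{thm:lower}). We also show that the input $\Phi$ cannot be replaced by the single number $\Phi(0)$, and that attainability cannot be tested on any bounded number of budgets (Proposition~\ref{prop:many}).
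\item For convex parameter sets, we characterize the sequences on which regret $\sqrt K+C$ is attainable, up to factors $K^{o(1)}$ (Theorem~\ref{thm:flat} and Corollary~\ref{cor:flat}). The condition involves only the optimal values $\max_{x\in\cD_k}\la\theta,x\ra$ as functions of $\theta$.
\item We extend the main theorem to finite model classes with arbitrary observations, such as trajectories of a Markov decision process (Appendix~\ref{app:general}).
\end{itemize}
Table~\ref{tab} compares these results with earlier ones.

\begin{table}[ht]
\centering\small
\caption{Guarantees for unknown $C$ against an adversary that sees the action.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Algorithm & Decision sets & Regret\\
\midrule
Greedy \citep{bogunovic2021} & random, $\lambda_0$-diverse & $\tilde O((\sqrt{dK}+C)/\lambda_0)$\\
CW-OFUL \citep{he2022} & arbitrary & $\tilde O(d\sqrt K+d\bar C)$ if $C\le\bar C$, else $O(K)$\\
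\midrule
PCW-OFUL (Theorem~\ref{thm:main}) & any with $\Phi$ attainable & $5\Phi(\tilde O(d)\,C)+\tilde O(d\sqrt K+dC)$\\
Lower bound (Theorem~\ref{thm:lower}) & some with $\Phi$ attainable & factor $\tilde\Omega(d)$ inside $\Phi$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Additional Related Work}

\noindent\textbf{Worst-Case Robustness.}
The weights of \citet{he2022} were carried over to nonlinear classes and Markov decision processes by \citet{ye2023}. \citet{liu2024} determined the minimax rates under both adversaries for a fixed decision set, and \citet{di2026} settled adversarial rewards with a known strong budget. \citet{kang2023} studied unknown budgets in Lipschitz bandits. These are worst-case results over a class of problems. Raising a guess of $C$ when a test fails is part of the model selection method of \citet{wei2022}, whose guarantees for unknown budgets concern the weaker adversary.

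\smallskip\noindent\textbf{Attackability.}
The closest work in spirit is that of \citet{wang2022}. For a fixed finite decision set, they characterized when $o(K)$ corruption can force every no-regret algorithm onto a target arm. They showed from its selection rule that LinUCB resists the attack in the remaining cases. \citet{aguilar2026} gave a characterization of this kind for linear Markov decision processes. Our results are quantitative, cover all budgets together, and allow changing decision sets. Attacks that imitate a false environment are standard \citep{liushroff2019,bogunovic2021,he2022}. We use a time-varying imitation to prove an upper bound.

\smallskip\noindent\textbf{Universal Guarantees.}
The aim of succeeding on every process on which success is possible comes from optimistically universal learning \citep{hanneke2021,blanchard2023}, where success means consistency. \citet{lattimore2015} described the achievable vectors of regret guarantees for multi-armed bandits. Comparing an online algorithm with a handicapped offline one goes back to \citet{sleator1985}.

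\smallskip\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$ and $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$. The standard basis is $e_1,\dots,e_d$. The symbols $O$ and $\Omega$ hide absolute constants, and a tilde also hides logarithmic factors.

\section{Preliminaries}

\noindent\textbf{Linear contextual bandit with corruption.}
The horizon $K\ge\max\{d,2\}$ is known. In round $k$ the agent is shown a nonempty compact set $\cD_k$, which may depend on the past. It selects $x_k\in\cD_k$ and observes $r_k=\la\theta^*,x_k\ra+\eta_k+c_k$. The adversary chooses $c_k$ after seeing $x_k$ and the noise $\eta_k$.

\begin{assumption}\label{ass}
Every $\cD_k$ lies in the Euclidean unit ball. The parameter $\theta^*$ lies in a known compact subset $\Theta$ of the unit ball. For some filtration $(\cF_k)$, the pair $(\cD_k,x_k)$ is $\cF_{k-1}$-measurable, $(\eta_k,c_k)$ is $\cF_k$-measurable, and $\EE[e^{\lambda\eta_k}\mid\cF_{k-1}]\le e^{\lambda^2/2}$ for all $\lambda\in\RR$.
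\end{assumption}
When $\Theta$ is the whole ball, this is the model of \citet{he2022} with its scale parameters set to one.

\smallskip\noindent\textbf{Regret.}
Let $V_k(\theta)=\max_{x\in\cD_k}\la\theta,x\ra$ and $\Delta_k(\theta,x)=V_k(\theta)-\la\theta,x\ra$. The regret is $\Regret(K)=\sum_{k=1}^K\Delta_k(\theta^*,x_k)$, and it is at most $2K$.

\smallskip\noindent\textbf{Corruption level and profiles.}
The corruption level is $C=\sum_k|c_k|$. An adversary has \emph{budget} $c$ if $C\le c$ always holds. A \emph{profile} is a nondecreasing function $\Phi:[0,\infty)\to(0,\infty)$.

\begin{definition}\label{def:att}
A profile $\Phi$ is \emph{attainable} on a sequence $\cD_{1:K}$ if there is a possibly randomized algorithm $\sB$ with the following property. On this fixed sequence and without noise, $\EE[\Regret(K)]\le\Phi(c)$ for every parameter in $\Theta$, every $c\ge0$ and every adversary with budget $c$.
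\end{definition}

\begin{remark}
The competitor $\sB$ may depend on all of $\cD_{1:K}$ and use unlimited computation. It is ignorant only of the parameter and the adversary. The absence of noise can only help it, since it can add noise of any fixed distribution itself.
\end{remark}

\section{Algorithms}

We first recall CW-OFUL in the form that we need, and then describe our modification.

\subsection{Existing Algorithms}

CW-OFUL uses the weighted ridge estimator
\begin{align}\label{eq:ridge}
\hat\theta_k=\Sigma_k^{-1}\sum_{i<k}w_ix_ir_i,\qquad
\Sigma_k=I+\sum_{i<k}w_ix_ix_i^\top,\qquad
w_i=\min\big\{1,\alpha/\|x_i\|_{\Sigma_i^{-1}}\big\},
\end{align}
with $w_i=1$ if $x_i=0$. We fix $\alpha=\sqrt{d/K}$ throughout, independently of $C$. Define a distance and a width by
\begin{align*}
\rho_k(\theta,\theta')=\|\theta-\theta'\|_{\Sigma_k}/\alpha,\qquad s_k(x)=\alpha\|x\|_{\Sigma_k^{-1}}.
\end{align*}
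The distances are nondecreasing in $k$, and $|\la\theta-\theta',x\ra|\le\rho_k(\theta,\theta')s_k(x)$. For a failure probability $\delta\in(0,1)$, let
\begin{align*}
\nu=\sqrt{K/d}\,\Big(1+\sqrt{d\log(1+K/d)+2\log(1/\delta)}\Big),\qquad
\Gamma=d+2d\log(1+K/d).
\end{align*}
Thus $\nu=\tilde O(\sqrt K)$ and $\Gamma=\tilde O(d)$. The analysis of \citet{he2022} gives $\rho_k(\hat\theta_k,\theta^*)\le C+\nu$ and $\sum_ks_k(x_k)\le\Gamma$. Their algorithm maximizes $\la\hat\theta_k,x\ra+b\,s_k(x)$ for a fixed radius $b$. If $b\ge C+\nu$, this rule is optimistic and its regret is at most $2b\Gamma$. If $b<C+\nu$, the argument gives nothing.

Estimating $C$ does not remove this difficulty. An adversary that imitates a false parameter produces data that look uncorrupted, so the data can only bound $C$ from below.

\subsection{Our Algorithm}

PCW-OFUL (Algorithm~\ref{alg}) keeps such a lower bound. If the history cannot be explained with much less than $\ell$ corruption, then the target bound permits regret about $\Phi(\kappa\ell)$. The algorithm spends this whole allowance on exploration. Let
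\begin{align}\label{eq:const}
J=1+\lceil\log_2K\rceil,\qquad \kappa=240J\Gamma .
\end{align}
For $j=0,1,\dots$, define levels $\ell_j$, budgets $a_j$ and radii $b_j$ by
\begin{align}\label{eq:levels}
\ell_j=2^j\Big(8\nu+\frac{\Phi(0)}{\Gamma}\Big),\qquad
a_j=15J\Gamma\ell_j\,\ind\{j\ge1\},\qquad
b_j=2\ell_j+\frac{\Phi(a_j)}{\Gamma}.
\end{align}
Note that $\ell_0\ge\sqrt K$.

\begin{algorithm}[ht]
\caption{PCW-OFUL}\label{alg}
\begin{algorithmic}[1]
\REQUIRE profile $\Phi$, parameter set $\Theta$, horizon $K$, failure probability $\delta$
\STATE $j(0)\leftarrow0$
\FOR{$k=1,\dots,K$}
\STATE Compute $\hat\theta_k$ by \eqref{eq:ridge} and let $\theta_k\in\argmin_{\theta\in\Theta}\rho_k(\theta,\hat\theta_k)$
\STATE Let $j(k)$ be the least $j\ge j(k-1)$ such that $\rho_i(\theta_k,\theta_i)\le\ell_j$ for all $i\le k$\label{line:test}
\STATE Play $x_k\in\argmax_{x\in\cD_k}\big\{\la\theta_k,x\ra+b_{j(k)}s_k(x)\big\}$ and observe $r_k$\label{line:play}
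\ENDFOR
\end{algorithmic}
\end{algorithm}

Line~\ref{line:test} is a comparison of estimators in the style of \citet{lepski1991}. Beyond the work of CW-OFUL, round $k$ needs one projection onto $\Theta$ and $O(kd^2)$ arithmetic operations. The projection is a convex problem when $\Theta$ is convex.

\section{Main Results}

Assumption~\ref{ass} is in force throughout this section. All proofs are in the appendices.

\subsection{Every Attainable Profile}

The first lemma restates the estimates of \citet{he2022} for the projected estimator.

\begin{lemma}\label{lem:conf}
We always have $\sum_{k=1}^Ks_k(x_k)\le\Gamma$. Moreover, the event
\[
\cE=\big\{\rho_k(\theta_k,\theta^*)\le2(C+\nu)\text{ for all }k\in[K]\big\}
\]
has probability at least $1-\delta$.
\end{lemma}

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} with any profile $\Phi$. With probability at least $1-\delta$, both of the following hold.
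\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $C\le\nu+\Phi(0)/(4\Gamma)$, then $\Regret(K)\le5\Phi(0)+24\Gamma\nu$.
\item If $\Phi$ is attainable on the realized sequence $\cD_{1:K}$, then, whatever the value of $C$,
\[
\Regret(K)\le5\Phi(\kappa C)+\kappa C+24\Gamma\nu=5\Phi(\kappa C)+\tilde O(d\sqrt K+dC).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) needs no attainability. With $\Phi(0)=4\Gamma\bar C$, it recovers the bound $\tilde O(d\sqrt K+d\bar C)$ of \citet{he2022} for $C\le\bar C$. Part (b) also covers $C>\bar C$, where their bound is $O(K)$. Its hypothesis is checked in hindsight, on the sequence that occurred, even if that sequence was chosen in response to the agent.
\end{remark}

\noindent\textbf{Lower bound.}
The factor $\kappa$ is, up to logarithms, the price of not knowing the future decision sets.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $A\ge1$ and $K\ge2^{30}A^2d^8$, and let $\Theta$ be the unit ball. There are $d-1$ sequences of finite decision sets and a profile $\Phi$, attainable on each of them, with the following property. Suppose that $\kappa'\ge1$ and that a single online algorithm satisfies
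\[
\EE[\Regret(K)]\le A\big(\Phi(\kappa'c)+d\sqrt K+dc\big)
\]
on all these sequences, without noise, for all parameters and all budgets $c$. Then $\kappa'\ge d/(8000A^2)$.
\end{theorem}

With $\delta=1/K$, Theorem~\ref{thm:main} gives such a bound with $A$ polylogarithmic in $K$ and $\kappa'=\tilde O(d)$. The two theorems therefore match up to logarithmic factors.

\smallskip\noindent\textbf{Why the input is a curve.}
In the worst case over decision sets, the trade-off is governed by the single number $\Phi(0)$. On an individual sequence, arbitrarily many budgets can interact.

\begin{proposition}\label{prop:many}
Let $m\ge1$, let $m+1$ divide $K$, and let $\Theta=\{e_1,e_2\}\subset\RR^2$. There is a sequence of two-element decision sets with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For any budgets $C_1\le\dots\le C_{m+1}$, some attainable profile satisfies $\Phi(C_i)=(m+1)(4C_i+1)$ for all $i$.
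\item If $c\mapsto A(\sqrt K+c)$ is attainable and $A\ge1$, then $5(m+1)A\ge\big(\sqrt K/(m+1)\big)^{1/(m+2)}$.
\end{enumerate}
\end{proposition}

\begin{remark}
For fixed $m$, regret linear in the budget is thus possible at any $m+1$ prescribed budgets, while achieving it at all budgets costs a power of $K$. Now take $m=1$ and $C_1=0$. The profiles in (a) all have $\Phi(0)=2$. An algorithm satisfying Theorem~\ref{thm:main}(b) for all of them would have regret $\tilde O(\sqrt K+c)$ at each budget $c$, as the choice $C_2=\kappa c$ shows. This contradicts (b) for large $K$. So Theorem~\ref{thm:main} fails for every algorithm tuned by the uncorrupted regret alone.
\end{remark}

\subsection{When Is Regret $\sqrt K+C$ Attainable?}

The most desirable profile is $\sqrt K+c$, the rate for known corruption. For convex $\Theta$ we can say explicitly which sequences admit it. Compare two parameters by the optimal values that they predict:
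\[
N_t(\psi,\theta)=\sum_{k\le t}|V_k(\psi)-V_k(\theta)|.
\]

\begin{definition}\label{def:flat}
For convex $\Theta$, the \emph{flatness} of $\cD_{1:K}$ is the least $\Lambda\ge1$ such that
\begin{align}\label{eq:flat}
\epsilon\,N_t(\psi,\theta)\le\Lambda\Big(\sqrt K+\max_{0\le\tau\le\epsilon}N_t\big(\psi,\psi+\tau(\theta-\psi)\big)\Big)
\end{align}
for all $t\in[K]$, all $\psi,\theta\in\Theta$ and all $\epsilon\in(0,1]$.
\end{definition}

The flatness is large when the optimal values barely move on the first part of some segment in $\Theta$, yet move substantially along the whole segment.

\begin{theorem}\label{thm:flat}
Let $\Theta$ be convex.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $c\mapsto A(\sqrt K+c)$ is attainable on $\cD_{1:K}$ and $A\ge1$, then $\Lambda\le22A^2$.
\item Run Algorithm~\ref{alg} with $\Phi(c)=A(\sqrt K+c)$ for any $A\ge2$. With probability at least $1-\delta$,
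\[
\Regret(K)=O\Big(\Gamma\nu+A\sqrt K+\kappa A\,(4\Lambda)^{2+\log K/\log A}\,C\Big),
\]
where $\Lambda$ is the flatness of the realized sequence.
\end{enumerate}
\end{theorem}

Choose $\delta=1/K$ and $\log A=\sqrt{\log K\cdot\log(4\Lambda)}$ in (b). The coefficient of $C$ becomes $O(\kappa A^2\Lambda^2)$, and we obtain the following.

\begin{corollary}\label{cor:flat}
Consider fixed sequences indexed by $K\to\infty$, with convex $\Theta$ and $d=K^{o(1)}$. A profile of the form $K^{o(1)}(\sqrt K+c)$ is attainable if and only if $\Lambda=K^{o(1)}$.
\end{corollary}

\begin{remark}
Here are three examples with $\Theta$ the unit ball.
\begin{itemize}[leftmargin=*]
\item For $\cD_k=\{e_1,e_2\}$, take $\psi=e_1/4$, $\theta=\psi+e_2/2$ and $\epsilon=1/2$. This gives $\Lambda\ge\sqrt K/8$, in line with the known lower bounds.
\item Suppose that $N_t(\psi,\theta)\ge\mu t\|\psi-\theta\|_2-\sqrt K$ for all $t,\psi,\theta$, with $\mu\in(0,1]$. This is a pathwise form of diversity, and it gives $\Lambda\le1/\mu$. The property survives, with $\mu/2$, when arbitrary decision sets are inserted so as to make up at most half of each prefix.
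\item Suppose that the rounds come in pairs $\{0,z\},\{0,-z\}$, where $z$ varies arbitrarily between pairs. Each pair contributes exactly $|\la\psi-\theta,z\ra|$ to $N_t$. Hence $\Lambda\le2$, with no condition on any covariance matrix.
\end{itemize}
\end{remark}

\section{Conclusion and Future Work}

With a radius driven by the evidence of corruption, confidence-weighted optimism matches every trade-off that is attainable on the realized decision sets. It loses a factor $\tilde O(d)$ in the corruption level, as any online algorithm must. Two questions remain. We do not know whether the subpolynomial gap between the two parts of Theorem~\ref{thm:flat} is necessary. We also lack an equally explicit test of attainability for superlinear profiles.

\appendix

\section{General Models and Reinforcement Learning}\label{app:general}

In this appendix $\Theta$ is any finite set of models, and the decision sets are finite subsets of an abstract space. Under model $\theta$, decision $x$ yields an observation $o\sim P_{\theta,x}$ from a finite set. The reward is a known function of $(x,o)$ with values in $[0,1]$. Its mean replaces $\la\theta,x\ra$ in the definition of regret.

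After seeing the decision and the observation, the adversary may replace the observation, and $C$ counts the replacements. Attainability is as in Definition~\ref{def:att}, except that the competitor receives sampled observations too.

Let $\tau_x(\psi,\theta)$ be the total variation distance between $P_{\psi,x}$ and $P_{\theta,x}$. Let $\gamma\ge1$ be such that, for all $\psi\in\Theta$ and all decisions $x_1,\dots,x_K$,
\begin{align}\label{eq:gamma}
\sum_{k=1}^K\max_{\theta\in\Theta}\frac{\tau_{x_k}(\psi,\theta)}{1+\sum_{i<k}\tau_{x_i}(\psi,\theta)}\le\gamma .
\end{align}
This is a condition of eluder type \citep{russo2013,liu2023}.

\begin{theorem}\label{thm:general}
Let $\Gamma=5J\gamma$, $\nu=\sqrt{K\log(2|\Theta|/\delta)}$ and $\kappa=240J\Gamma$. For every profile $\Phi$ there is an online algorithm with the following guarantee. With probability at least $1-\delta$, statement (a) of Theorem~\ref{thm:main} holds, and if $\Phi$ is attainable on the realized sequence, then
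\[
\Regret(K)\le5\Phi(2\kappa C+\log K)+\kappa C+24\Gamma\nu+5 .
\]
\end{theorem}

We make no claim of computational efficiency in this setting.

\begin{remark}
Consider any finite class of Markov decision processes with $n$ state-action pairs and horizon $H$. A decision consists of an initial state, a reward function and a policy, and the observation is the trajectory. Let $z$ range over the $nH$ triples of a step, a state and an action. Let $\mu_x(z)$ be the probability of visiting $z$ under $\psi$, and let $\varepsilon(z)\le1$ be the total variation distance between the two transition laws at $z$. The standard inequalities
\[
\tau_x(\psi,\theta)\le\textstyle\sum_z\mu_x(z)\varepsilon(z)\le2H\tau_x(\psi,\theta)
\]
bound the $k$th term of \eqref{eq:gamma} by $2H\sum_z\mu_{x_k}(z)/(1+\sum_{i<k}\mu_{x_i}(z))$. So we may take $\gamma=4nH^2\log(1+K)$.
\end{remark}

\section{Overview of Key Proof Techniques}

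To bound the regret of our algorithm, we turn its run into an attack on the competitor $\sB$. The run splits into at most $J$ stages, on each of which the level is constant. The last estimate $\psi_j$ of stage $j$ explains the entire history up to that point, at level $\ell_j$. The attack shows $\sB$ the rewards of $\psi_j$ during stage $j$.

We need to show that this attack is cheap. By the selection rule, an action that is much wider than ours is poor under $\psi_j$. Hence $\sB$ can collect much more width than we did only by suffering large regret under $\psi_j$.

It cannot do so, because its history could have come from the true parameter $\psi_j$, with corruption in the earlier stages only. The size of that corruption is controlled by the width that $\sB$ collected earlier, which sets up an induction. The term $\Phi(a_j)/\Gamma$ in the radius closes the induction without losses that multiply across stages.

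The same bound on the widths shows that the attack costs at most $\kappa C$ under $\theta^*$. Therefore $\sB$ does well under $\theta^*$. Our actions are nearly as good as those of $\sB$ under the parameters $\psi_j$, and these parameters nearly agree with $\theta^*$ on both sequences of actions. So our algorithm does well too.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the relation between distance and width only in the following form:
\begin{align}\label{eq:width}
L\ge\max\{\ell_{j(k)},\rho_k(\theta,\theta_k)\}\quad\Longrightarrow\quad|\la\theta-\theta_k,x\ra|\le L\,s_k(x)\ \text{ for all }x\in\cD_k .
\end{align}
The next two lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:step}
If $\rho_k(\theta,\theta_k)\le\ell_{j(k)}$, then for every $y\in\cD_k$,
\[
\Delta_k(\theta,x_k)\le\tfrac32\,b_{j(k)}s_k(x_k),\qquad
s_k(y)\le3s_k(x_k)+2\Delta_k(\theta,y)/b_{j(k)} .
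\]
\end{lemma}

\begin{lemma}\label{lem:sim}
Let $\sB$ attain $\Phi$ on $\cD_{1:K}$, and fix $\psi^{(1)},\dots,\psi^{(K)}\in\Theta$. Let $y_1,\dots,y_K$ be the actions of $\sB$ when the reward returned in round $k$ is $\la\psi^{(k)},y_k\ra$. Define
\[
\Cost_t(\theta)=\sum_{k\le t}|\la\psi^{(k)}-\theta,y_k\ra|,\qquad
\Reg_t(\theta)=\sum_{k\le t}\Delta_k(\theta,y_k).
\]
Then $\EE\big[\Reg_t(\theta)\ind\{\Cost_t(\theta)\le c\}\big]\le\Phi(c)$ for all $\theta\in\Theta$, $t\in[K]$ and $c\ge0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an outcome in $\cE$. From now on the decision sets, the level $C$ and the whole run of Algorithm~\ref{alg} are constants. For $i\le k$,
\begin{align}\label{eq:evidence}
\rho_i(\theta_k,\theta_i)\le\rho_k(\theta_k,\theta^*)+\rho_i(\theta^*,\theta_i)\le4(C+\nu).
\end{align}

\smallskip\noindent\emph{Step 1: small corruption.}
The hypothesis of (a) is equivalent to $4(C+\nu)\le\ell_0$. In this case \eqref{eq:evidence} gives $j(k)=0$ for all $k$, and Lemma~\ref{lem:step} applies to $\theta^*$. Hence
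\[
\Regret(K)\le\tfrac32b_0\Gamma=24\Gamma\nu+\tfrac92\Phi(0).
\]
This proves (a), and also (b) in this case.

\smallskip\noindent\emph{Step 2: stages.}
Now suppose that $4(C+\nu)>\ell_0$, so that $C>\nu$. We may assume $\kappa C<2K$, since otherwise $\Regret(K)\le\kappa C$. By \eqref{eq:evidence}, a level $j\ge1$ is entered only if $\ell_{j-1}<4(C+\nu)<8C$. Also $\ell_0<8C$. Thus
\begin{align}\label{eq:16C}
\ell_{j(k)}\le16C<K\quad\text{and}\quad\rho_k(\theta_k,\theta^*)\le16C\qquad\text{for all }k .
\end{align}
Call the nonempty intervals $I_j=\{k:j(k)=j\}$ \emph{stages}. By \eqref{eq:16C} there are at most $J$ of them, and each has $a_j\le\kappa C$. Below, $i$ and $j$ range over stages. Let $t_j=\max I_j$ and $\psi_j=\theta_{t_j}\in\Theta$. Line~\ref{line:test}, applied in round $t_j$, gives
\begin{align}\label{eq:witness}
\rho_k(\psi_j,\theta_k)\le\ell_j\qquad\text{for all }k\le t_j .
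\end{align}
Combine \eqref{eq:width}, \eqref{eq:16C} and \eqref{eq:witness} with the triangle inequality through $\theta_k$. For $k\in I_i$, $x\in\cD_k$ and $j>i$ we get
\begin{align}\label{eq:close}
|\la\psi_i-\psi_j,x\ra|\le2\ell_js_k(x),\qquad|\la\psi_i-\theta^*,x\ra|\le32C\,s_k(x).
\end{align}

\smallskip\noindent\emph{Step 3: a run of the competitor.}
Let $\sB$ attain $\Phi$ on $\cD_{1:K}$. Apply Lemma~\ref{lem:sim} with $\psi^{(k)}=\psi_{j(k)}$, and define
\[
Z_j=\frac{\Reg_{t_j}(\psi_j)\,\ind\{\Cost_{t_j}(\psi_j)\le a_j\}}{\Phi(a_j)},\qquad
Z_*=\frac{\Reg_K(\theta^*)\,\ind\{\Cost_K(\theta^*)\le\kappa C\}}{\Phi(\kappa C)} .
\]
Each has expectation at most one over the internal randomness of $\sB$. So there is a run $y_1,\dots,y_K$ with $Z_*+J^{-1}\sum_jZ_j\le2$. We fix this run. It has $Z_*\le2$ and $\sum_jZ_j\le2J$.

\smallskip\noindent\emph{Step 4: the competitor collects little width.}
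Suppose that stage $i$ satisfies $\Cost_{t_i}(\psi_i)\le a_i$. Then $\Reg_{t_i}(\psi_i)=Z_i\Phi(a_i)\le Z_i\Gamma b_i$. By \eqref{eq:witness} and Lemma~\ref{lem:step},
\begin{align}\label{eq:stagewidth}
\sum_{k\in I_i}s_k(y_k)\le3\sum_{k\in I_i}s_k(x_k)+2\Gamma Z_i .
\end{align}
Summed over any set of stages, the right side is at most $3\Gamma+4J\Gamma\le6J\Gamma$, because $J\ge2$.

We show by induction that every stage $j$ satisfies $\Cost_{t_j}(\psi_j)\le a_j$. Rounds in $I_j$ contribute nothing to this cost, which settles $j=0$. For $j\ge1$, the induction hypothesis gives \eqref{eq:stagewidth} for all $i<j$. Then \eqref{eq:close} yields
\[
\Cost_{t_j}(\psi_j)\le2\ell_j\sum_{i<j}\sum_{k\in I_i}s_k(y_k)\le12J\Gamma\ell_j\le a_j .
\]
This completes the induction, and therefore $\sum_{k=1}^Ks_k(y_k)\le6J\Gamma$.

\smallskip\noindent\emph{Step 5: comparison under $\theta^*$.}
By \eqref{eq:close}, $\Cost_K(\theta^*)\le192J\Gamma C\le\kappa C$. Hence $\Reg_K(\theta^*)=Z_*\Phi(\kappa C)\le2\Phi(\kappa C)$. For $k\in I_j$,
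\begin{align*}
\Delta_k(\theta^*,x_k)&=\Delta_k(\theta^*,y_k)+\la\theta^*,y_k\ra-\la\theta^*,x_k\ra\\
&\le\Delta_k(\theta^*,y_k)+\Delta_k(\psi_j,x_k)+32C\big(s_k(x_k)+s_k(y_k)\big).
\end{align*}
Lemma~\ref{lem:step} gives $\Delta_k(\psi_j,x_k)\le\frac32b_js_k(x_k)$, and $b_j\le32C+\Phi(\kappa C)/\Gamma$. Summing over $k$,
\[
\Regret(K)\le\tfrac72\Phi(\kappa C)+80\Gamma C+192J\Gamma C\le\tfrac72\Phi(\kappa C)+\kappa C.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

The sequences first offer cheap exploration in $d-1$ directions. Only afterwards do they reveal which direction matters.

\begin{proof}
Set $R=\lceil d\sqrt K\rceil$, $m=4d$, $n=m^2R$ and $K_1=(d-1)(2n+2)$. Since $K_1\le64d^3R$ and $R\le2d\sqrt K$, the assumption on $K$ gives
\begin{align}\label{eq:sizes}
K_1\le\frac{K}{256A},\qquad4000AR\le\frac K{32},\qquad\frac{K}{4mR}\ge d .
\end{align}

\smallskip\noindent\emph{The sequences.}
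The first $K_1$ rounds are common to all sequences. They form blocks $h=2,\dots,d$ of length $2n+2$. In block $h$ the decision set is the regular polygon
\[
\{e_1\cos\varphi+e_h\sin\varphi:\ \varphi\in(2\pi/m)\mathbb Z\},
\]
which contains $e_1$ and $e_h$. In sequence $i\in\{2,\dots,d\}$, every later round has the decision set $\{0,u_i\}$, where $u_i=(e_i-e_1)/2$. The profile is
\[
\Phi(0)=49R,\qquad\Phi(c)=2K_1+\frac{Kc}{4mR}\quad\text{for }c>0 .
\]

\smallskip\noindent\emph{Attainability on sequence $i$.}
In each block $h$, the competitor plays $e_1$ and $e_h$ once and finds the vertex $p$ that is best according to these two rewards. If $h\ne i$, it plays $p$ for the rest of the block. If $h=i$, it plays $p$ and an adjacent vertex $p'$, each $n$ times. It solves for the coordinates $1$ and $i$ of the parameter from the two average rewards. After round $K_1$ it acts greedily with this estimate.

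Without corruption, $p$ is optimal and the estimate is exact. The gap of $p'$ is at most $1-\cos(3\pi/m)\le45/m^2$. The regret is therefore at most $4(d-1)+45R\le49R$.

With budget $c$, the errors of the two averages sum to at most $c/n$. The basis dual to $(p,p')$ has norms $1/\sin(2\pi/m)\le m/4$. So the estimate has Euclidean error at most $c/(4mR)$, which bounds the regret in each round after $K_1$. Thus $\Phi$ is attainable.

\smallskip\noindent\emph{Attacking an online algorithm.}
Under $\psi=e_1/4$ and no corruption, the algorithm has expected regret at most $50AR$ on each sequence. Its behavior in the first $K_1$ rounds does not depend on the sequence. Hence some block $i$ has expected regret at most $50AR/(d-1)$.

Use sequence $i$ with $\theta^*=\psi+e_i/2$. The adversary returns the rewards of $\psi$ for as long as its budget $c=1000AR$ allows. Imitating $\psi$ is free in the blocks other than $i$. In block $i$, the vertex at angle $\varphi$ costs $|\sin\varphi|/2$ and has gap $(1-\cos\varphi)/4$ under $\psi$. The cost is at most $2\cot(\pi/m)\le m$ times the gap. After round $K_1$, the action $u_i$ costs $1/4$ and has gap $1/8$ under $\psi$. The expected cost of imitating $\psi$ throughout is therefore at most
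\[
50AR\Big(\frac{m}{d-1}+2\Big)\le500AR .
\]
With probability at least $1/2$ the budget suffices, and then $u_i$ is played at most $4c$ times. Under $\theta^*$ the action $0$ has gap $1/8$. By \eqref{eq:sizes},
\[
\EE[\Regret(K)]\ge\frac{K-K_1-4c}{16}\ge\frac K{32}.
\]
On the other hand, \eqref{eq:sizes} gives $d\sqrt K+dc\le\Phi(\kappa'c)$. The assumed guarantee then implies
\[
\frac K{32}\le2A\,\Phi(\kappa'c)=4AK_1+\frac{125A^2\kappa'K}{d}\le\frac K{64}+\frac{125A^2\kappa'K}{d}.
\]
Rearranging gives $\kappa'\ge d/(8000A^2)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:many}}

\begin{proof}
Split the rounds into $m+1$ phases of length $n=K/(m+1)$. Let $\psi_h=e_1$ for odd $h$ and $\psi_h=e_2$ for even $h$. Phase $h\le m$ has the decision set $\{0,-\psi_h\}$. The last phase has $\{0,(\psi_m-\psi_{m+1})/2\}$.

Call the nonzero action a \emph{probe}. The mean of a probe differs by exactly one between the two parameters. In phase $h$, probing has gap at least $1/2$ under $\psi_h$ and is optimal under the other parameter. The action $0$ is optimal except in the last phase under $\psi_m$, where its gap is $1/2$. All gaps are at most one.

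\smallskip\noindent(a) Treat each probe as a vote for the parameter whose mean is closer to the observed reward. A false vote costs the adversary at least $1/2$. In phase $h$, probe until $\psi_h$ has received $\lfloor2C_h\rfloor+1$ votes in that phase, and then play $0$. If the phase ends before this quota is met, commit to the other parameter and play optimally for it from then on.

Let the budget be $C_i$, so that there are at most $2C_i$ false votes. We show that the regret is at most $(m+1)(4C_i+1)$. This is trivial unless $n\ge4C_i+1$. Consider a phase $h$ that starts before any commitment.
\begin{itemize}[leftmargin=*]
\item Suppose that $\psi_h\ne\theta^*$. Any commitment made in this phase is correct. If $h\ge i$, the quota cannot be met, so the algorithm probes throughout and commits. The phase has zero regret in all cases.
\item Suppose that $\psi_h=\theta^*$. Then $h\le i$, since otherwise phase $h-1$ would have ended in a commitment. The quota is met within $4C_i+1$ probes. So there is no commitment, and the phase has regret at most $4C_i+1$.
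\end{itemize}
The required profile equals $(m+1)(4C_i+1)$ at $c$, where $C_i$ is the least listed budget with $C_i\ge c$. It is a sufficiently large constant for $c>C_{m+1}$.

\smallskip\noindent(b) Let $\Phi(c)=A(\sqrt K+c)$. Apply Lemma~\ref{lem:sim}, returning the rewards of $\psi_h$ in phase $h$. Let $P_h$ be the number of probes in the first $h$ phases, with $P_0=0$. Put $q_0=0$ and $q_h=q_{h-1}+4(m+1)\Phi(q_{h-1})$.

At the end of phase $h$, the cost under $\psi_h$ is at most $P_{h-1}$, and the regret under $\psi_h$ is at least $(P_h-P_{h-1})/2$. The lemma and Markov's inequality give
\[
\Pr(P_{h-1}\le q_{h-1},\ P_h>q_h)\le\frac1{2(m+1)} .
\]
Hence $P_{m+1}\le q_{m+1}$ with probability at least $1/2$. On this event, $\Cost_K(\psi_m)\le q_{m+1}$ and $\Reg_K(\psi_m)\ge(n-q_{m+1})/2$. The lemma now gives $n\le q_{m+1}+4\Phi(q_{m+1})\le q_{m+2}$. Finally, $q_h+\sqrt K=(1+4(m+1)A)^h\sqrt K$, and the claim follows.
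\end{proof}

\section{Proof of Theorem~\ref{thm:flat}}

\begin{proof}[Proof of part (a)]
Fix $t,\psi,\theta,\epsilon$. Let $Q$ be the maximum in \eqref{eq:flat}, and let $X=(\sqrt K+Q)/\epsilon$. We must show that $N_t(\psi,\theta)\le22A^2X$.

Put $u=\epsilon(\theta-\psi)/2$ and $\psi'=\psi+u\in\Theta$. For $y\in\cD_k$ and either sign,
\[
\pm\la u,y\ra\le V_k(\psi'\pm u)-V_k(\psi')+\Delta_k(\psi',y).
\]
Also $N_t(\psi',\psi'-u)\le Q$ and $N_t(\psi',\psi'+u)\le2Q$. Apply Lemma~\ref{lem:sim} with $\psi^{(k)}=\psi'$ for all $k$. Since $\theta-\psi'=(2/\epsilon-1)u$, we obtain
\[
\Cost_t(\theta)\le\frac2\epsilon\big(3Q+\Reg_t(\psi')\big).
\]
The lemma with $c=0$ shows that $\Reg_t(\psi')\le2A\sqrt K$ with probability at least $1/2$. On this event $\Cost_t(\theta)\le6AX$. By the lemma with $c=6AX$, some run in this event has $\Reg_t(\theta)\le2A(\sqrt K+6AX)$. In each round,
\[
|V_k(\theta)-V_k(\psi')|\le\Delta_k(\theta,y_k)+\Delta_k(\psi',y_k)+|\la\theta-\psi',y_k\ra| .
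\]
Summing along this run gives
\[
N_t(\psi,\theta)\le Q+N_t(\psi',\theta)\le Q+4A\sqrt K+(2A+1)\,6AX\le22A^2X.\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
Work on $\cE$. Steps 1 and 2 of Appendix~\ref{app:main} do not use attainability. They either give the claimed bound directly or establish \eqref{eq:16C} and \eqref{eq:witness}, which we now assume. The selection rule in Line~\ref{line:play} implies
\begin{align}\label{eq:osc}
\rho_k(\theta,\theta_k)\le b_{j(k)}\quad\Longrightarrow\quad|V_k(\theta)-\la\theta_k,x_k\ra|\le b_{j(k)}s_k(x_k).
\end{align}

Group the stages according to the value of $\lceil\log(\ell_j/\ell_0)/\log A\rceil$. Stage $0$ forms its own group, and there are $n\le2+\log K/\log A$ nonempty groups. Number them $g=1,\dots,n$ in time order. For a given group, let $t$ be its last round, $\ell=\ell_{j(t)}$ and $\psi=\theta_t$. By \eqref{eq:levels}, $2\ell_0\le b_0\le3\ell_0$, and $15JA\ell_j\le b_j\le16JA\ell_j$ for $j\ge1$. Levels within a group differ by a factor of at most $A$. So every round $k$ of the group satisfies
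\begin{align}\label{eq:group}
2\ell\le b_{j(k)}\le16JA\ell .
\end{align}
Let $L_g=33JA\Gamma(4\Lambda)^g$. We claim that group $g$ satisfies
\begin{align}\label{eq:claim}
N_t(\psi,\theta)\le L_g\max\{\ell,\rho_t(\psi,\theta)\}\qquad\text{for all }\theta\in\Theta .
\end{align}

We use induction on $g$. First let $\rho_t(\psi,\theta)\le\ell$. By \eqref{eq:witness} and \eqref{eq:group}, the implication \eqref{eq:osc} applies to both $\psi$ and $\theta$ in every round of the group. These rounds therefore contribute at most $32JA\Gamma\ell$ to $N_t(\psi,\theta)$. If $g>1$, let $t'$, $\ell'$ and $\psi'$ belong to the previous group. Then $\ell'\le\ell$, and \eqref{eq:witness} gives $\rho_{t'}(\psi',\psi)\le\ell$ and $\rho_{t'}(\psi',\theta)\le2\ell$. By the induction hypothesis, the earlier rounds contribute at most
\[
N_{t'}(\psi',\psi)+N_{t'}(\psi',\theta)\le3L_{g-1}\ell .
\]
For general $\theta\in\Theta$, take $\epsilon=\ell/\max\{\ell,\rho_t(\psi,\theta)\}$ in \eqref{eq:flat}. All points in the maximum there lie in $\Theta$ and within $\rho_t$-distance $\ell$ of $\psi$. Since $\sqrt K\le\ell$,
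\[
N_t(\psi,\theta)\le\Lambda\,(3L_{g-1}+33JA\Gamma)\,\ell/\epsilon\le L_g\,\ell/\epsilon .
\]
This proves \eqref{eq:claim}.

For a round $k$ of the group, \eqref{eq:osc} applied to $\psi$ and \eqref{eq:16C} give
\[
\Delta_k(\theta^*,x_k)\le|V_k(\theta^*)-V_k(\psi)|+(b_{j(k)}+16C)\,s_k(x_k).
\]
By \eqref{eq:claim} and \eqref{eq:16C}, the first term sums to at most $16CL_g$ over the group. Hence
\[
\Regret(K)\le16C\sum_{g=1}^nL_g+(256JA+16)\Gamma C=O\big(\kappa A(4\Lambda)^nC\big).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}

\begin{proof}
In Appendix~\ref{app:main}, read $\la\theta,x\ra$ as the mean reward and $|\la\theta-\theta',x\ra|$ as $\tau_x(\theta,\theta')$. The latter is a pseudometric that bounds the difference of mean rewards. With this reading, that proof and the proof of Lemma~\ref{lem:step} need only a nondecreasing sequence of pseudometrics $\rho_k$, together with \eqref{eq:width}, Lemma~\ref{lem:conf} and Lemma~\ref{lem:sim}. We supply these.

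Let $\tilde\Phi(0)=\Phi(0)$, and let $\tilde\Phi(c)=\Phi(2c+\log K)+1$ for $c>0$. Run Algorithm~\ref{alg} with the profile $\tilde\Phi$, the estimator defined below, and
\[
\rho_k(\theta,\theta')=\sum_{i<k}\tau_{x_i}(\theta,\theta'),\qquad
s_k(x)=\max_{\theta\in\Theta}\frac{\tau_x(\theta_k,\theta)}{\max\{\ell_{j(k)},\rho_k(\theta_k,\theta)\}} .
\]
Then \eqref{eq:width} holds by definition.

\smallskip\noindent\emph{Estimation.}
We use the minimum distance estimator of \citet{yatracos1985}. Let $o_i$ be the observation received in round $i$, and let $E_i^{f,g}=\{o:P_{f,x_i}(o)>P_{g,x_i}(o)\}$. Choose $\theta_k\in\Theta$ to minimize
\[
Y_k(\theta)=\max_{f,g\in\Theta}\Big|\sum_{i<k}\big(\ind\{o_i\in E_i^{f,g}\}-P_{\theta,x_i}(E_i^{f,g})\big)\Big| .
\]
Apply the maximal Azuma--Hoeffding inequality to the uncorrupted observations, and take a union bound over $(f,g)$. With probability at least $1-2|\Theta|^2e^{-2\nu^2/K}\ge1-\delta$, we have $Y_k(\theta^*)\le C+\nu$ for all $k$. The pair $(f,g)=(\theta_k,\theta^*)$ then gives $\rho_k(\theta_k,\theta^*)\le Y_k(\theta_k)+Y_k(\theta^*)\le2(C+\nu)$.

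\smallskip\noindent\emph{Sum of widths.}
Since $\rho_k\le K$ and $\ell_0\ge2$, there are always at most $J$ stages. Let $k\in I_j$, and let $\sigma_k$ be the $k$th term of \eqref{eq:gamma} for $\psi=\psi_j$. For $\theta\in\Theta$, put $L=\max\{\ell_j,\rho_k(\theta_k,\theta)\}\ge1$. By \eqref{eq:witness},
\[
\tau_{x_k}(\theta_k,\theta)\le\tau_{x_k}(\psi_j,\theta_k)+\tau_{x_k}(\psi_j,\theta)\le\sigma_k(1+L)+\sigma_k(1+2L)\le5L\sigma_k .
\]
So $s_k(x_k)\le5\sigma_k$. Each stage contributes at most $5\gamma$, and the total is at most $\Gamma$.

\smallskip\noindent\emph{Simulation.}
Give $\sB$ observations drawn from $P_{\psi^{(k)},y_k}$, and let $\Cost_t(\theta)=\sum_{k\le t}\tau_{y_k}(\psi^{(k)},\theta)$. Under the true model $\theta$, an adversary can produce these observations by maximal coupling. Let $U_t$ be the number of replacements that this needs in $t$ rounds. Then $\exp(U_t-(e-1)\Cost_t(\theta))$ is a supermartingale, so
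\[
\Pr\big(U_t>2c+\log K,\ \Cost_t(\theta)\le c\big)\le1/K .
\]
Also $U_t=0$ almost surely when $\Cost_t(\theta)=0$. Stop the adversary at budget $2c+\log K$, or at budget $0$ if $c=0$. Since $\Reg_t(\theta)\le K$, the conclusion of Lemma~\ref{lem:sim} holds with $\tilde\Phi$ in place of $\Phi$.

Appendix~\ref{app:main} now gives both bounds of Theorem~\ref{thm:main} for $\tilde\Phi$, which proves the theorem.
\end{proof}

\section{Proofs of the Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
The argument is that of \citet{he2022}. If $w_k=1$, then $s_k(x_k)\le\alpha^2$. Otherwise $s_k(x_k)=w_k\|x_k\|^2_{\Sigma_k^{-1}}$. Lemma~\ref{lem:aux} with $z_k=\sqrt{w_k}x_k$ gives $\sum_ks_k(x_k)\le\alpha^2K+2d\log(1+K/d)=\Gamma$.

Next, by \eqref{eq:ridge},
\[
\|\hat\theta_k-\theta^*\|_{\Sigma_k}\le\|\theta^*\|_{\Sigma_k^{-1}}+\Big\|\sum_{i<k}w_ix_i\eta_i\Big\|_{\Sigma_k^{-1}}+\sum_{i<k}|c_i|\,w_i\|x_i\|_{\Sigma_k^{-1}} .
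\]
The first term is at most one. The last is at most $\alpha C$, because $\Sigma_k\succeq\Sigma_i$. Lemma~\ref{lem:aux}, with the noise $\sqrt{w_i}\eta_i$, bounds the middle term. Thus $\rho_k(\hat\theta_k,\theta^*)\le C+\nu$ for all $k$, with probability at least $1-\delta$. Since $\theta^*\in\Theta$, we have $\rho_k(\theta_k,\hat\theta_k)\le\rho_k(\theta^*,\hat\theta_k)$, and the triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $b=b_{j(k)}\ge2\ell_{j(k)}$. By \eqref{eq:width} and Line~\ref{line:play},
\[
\la\theta,y\ra+\tfrac b2s_k(y)\le\la\theta_k,y\ra+b\,s_k(y)\le\la\theta_k,x_k\ra+b\,s_k(x_k)\le\la\theta,x_k\ra+\tfrac{3b}2s_k(x_k).
\]
Taking $y$ optimal for $\theta$ gives the first claim. Using $\la\theta,x_k\ra\le V_k(\theta)$ gives the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Let the true parameter be $\theta$. Consider the adversary that adds $\la\psi^{(k)}-\theta,y\ra$ when $\sB$ plays $y$ in round $k$. It stops permanently just before its total would exceed $c$, so it has budget $c$. Couple the two runs of $\sB$ through the same internal randomness. On the event $\{\Cost_t(\theta)\le c\}$, they agree for $t$ rounds. Gaps are nonnegative, so the regret against this adversary is at least $\Reg_t(\theta)\ind\{\Cost_t(\theta)\le c\}$. Its expectation is at most $\Phi(c)$.
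\end{proof}

\section{Auxiliary Lemma}

\begin{lemma}[Theorem 1 and Lemmas 10 and 11 of \citealp{abbasi2011}]\label{lem:aux}
Let $z_k\in\RR^d$ be $\cF_{k-1}$-measurable with $\|z_k\|_2\le1$, and let $\Sigma_k=I+\sum_{i<k}z_iz_i^\top$. Then $\sum_{k\le K}\|z_k\|^2_{\Sigma_k^{-1}}\le2d\log(1+K/d)$. If $\xi_k$ is $\cF_k$-measurable and $1$-sub-Gaussian given $\cF_{k-1}$, then with probability at least $1-\delta$, for all $k\in[K]$,
\[
\Big\|\sum_{i<k}z_i\xi_i\Big\|^2_{\Sigma_k^{-1}}\le d\log(1+K/d)+2\log(1/\delta).
\]
\end{lemma}

\end{document}
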